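# Superimposed algorithms without resolvents for split equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The superimposed algorithm of Zhu, Yao, Liou and Yao solves two auxiliary monotone equilibrium problems in every iteration. We give conditions under which these can be replaced by finitely many explicit steps, with strong convergence to the same solution of a consistent split problem. If the constraint sets have nonempty relative interior, as they always do in finite dimension, projected subgradient steps of prescribed length suffice. In this case monotonicity can be weakened to pseudomonotonicity, and no continuity is needed beyond the original hypotheses. On arbitrary closed convex sets, convex minimization steps suffice under a chain condition that holds, for instance, for continuous monotone bifunctions. In infinite dimension some additional hypothesis is unavoidable: on a suitable compact convex set, no deterministic method that sees a bifunction $F$ only through a sequence of sections $F(v,\cdot)$ solves all problems allowed by the original hypotheses.

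**MSC:** 47J25; 47H09; 65K10; 90C33

**Keywords:** split equilibrium problem; split fixed point; pseudomonotone bifunction; superimposed algorithm; strong convergence

## 1 Introduction

This article asks whether split equilibrium and fixed point problems can be solved without solving other equilibrium problems along the way. We begin with the problems involved. Let $C$ and $D$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear.

### Problem 1: the split feasibility and split common fixed point problems

Censor and Elfving [1] considered the problem of finding $x\in C$ with $Ax\in D$. Byrne's CQ algorithm [2] solves it using only $A$, $A^*$ and the two projections. Censor and Segal [3] replaced the two sets by fixed point sets.

### Problem 2: the equilibrium problem

For a bifunction $F:C\times C\to\mathbb R$, one seeks a point of
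$$\mathrm{EP}(F)=\{x\in C: F(x,q)\ge0\text{ for all }q\in C\}.$$
Under the usual conditions (H1)–(H4) of [4, 5], recalled in Section 2, the resolvent $u=U^F_\lambda x\in C$ is defined by
$$\lambda F(u,q)+\langle q-u,u-x\rangle\ge0,\quad\forall q\in C.\tag{1.1}$$
Evaluating it is again an equilibrium problem.

### Problem 3: the split equilibrium and fixed point problem

Let $G$ be a bifunction on $D$, and let $T:C\to C$ and $S:D\to D$ be nonexpansive. He and Du [6] posed the problem of finding a point of
$$\Gamma=\{x\in \mathrm{Fix}(T)\cap\mathrm{EP}(F): Ax\in\mathrm{Fix}(S)\cap\mathrm{EP}(G)\}.$$
Problems 1 and 2 are special cases. Zhu, Yao, Liou and Yao [7, Theorem 3.2] proved strong convergence of
$$x_{n+1}=\alpha_n\sigma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nB\big)TU^F_{\lambda_n}\big(x_n+\delta A^*(SU^G_{\gamma_n}-I)Ax_n\big).\tag{1.2}$$
They assume (H1)–(H4), and that $\lambda_n$ and $\gamma_n$ stay away from zero and have consecutive ratios tending to one. For related schemes with one equilibrium resolvent, Sulaver [8] recently relaxed the lower bound to $\alpha_n/\lambda_n^2\to0$ and showed that the exponent is sharp.

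Other work avoids one or both resolvents at the price of further assumptions. Extragradient methods [9–11] use the Lipschitz-type inequality
$$F(x,z)\le F(x,y)+F(y,z)+c_0\big(\|x-y\|^2+\|y-z\|^2\big).\tag{1.3}$$
The adaptive method of [12] allows an additive error in such an inequality, with constants uniform on $C$. Linesearch methods [13, 14] assume joint weak continuity. Subgradient methods [15, 16] assume bounded subgradients and a paramonotonicity property. Konnov's combined relaxation methods [17] handle upper semicontinuous set-valued problems in finite dimension.

We keep the form of (1.2) and replace each resolvent by a finite *sweep* of explicit steps. The results are as follows.

1. If $C$ and $D$ have nonempty relative interior, projected subgradient steps suffice. No linesearch is used, nothing is added to (H1)–(H4), and monotonicity is weakened to pseudomonotonicity (Corollary 3.4).
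2. On arbitrary closed convex sets, convex minimization steps suffice under a condition on descending chains. This covers monotone bifunctions that are norm continuous or satisfy (1.3). It also covers pseudomonotone bifunctions that are jointly weakly continuous, or that satisfy (1.3) and are weakly upper semicontinuous in the first variable.
3. In infinite dimension, (H1)–(H4) alone are not enough for any deterministic method that uses only sections $F(v,\cdot)$ (Theorem 3.6).

The first two results are cases of Theorem 3.2, which also allows resolvents and contains the theorem of [7]. To the best of our knowledge, neither these convergence results nor the impossibility result has appeared before. The gain is in the hypotheses, and no rate is claimed. The number of subgradient steps per iteration tends to infinity, although as slowly as one wishes. The number of minimization steps is finite but has no a priori bound. Bifunctions that are not pseudomonotone, as in [14], are not treated.

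## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$.

**Definition 2.1** A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\rho$-contraction* if it is $\rho$-Lipschitz with $\rho<1$. A bounded linear operator $B$ is *strongly positive* with coefficient $\gamma>0$ if $\langle Bx,x\rangle\ge\gamma\|x\|^2$ for all $x$.

For $x,y\in H$, $q\in C$ and $t\in[0,1]$ we have
$$\|P_Cx-q\|^2+\|x-P_Cx\|^2\le\|x-q\|^2,\tag{2.1}$$
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.2}$$

For a convex set $\Omega$, let $\operatorname{ri}\Omega$ be its interior relative to its closed affine hull, and let $L_\Omega$ be the closed subspace parallel to that hull. We use the following standard facts [18].

- If $y\in\Omega$ and $c\in\operatorname{ri}\Omega$, then $y+t(c-y)\in\operatorname{ri}\Omega$ for $0<t\le1$.
- A convex lower semicontinuous function $\Omega\to\mathbb R$ is continuous at each point of $\operatorname{ri}\Omega$ and has a subgradient in $L_\Omega$ there.
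- A convex lower semicontinuous function $C\to\mathbb R$ is weakly lower semicontinuous and bounded below on bounded sets.

Consider the following conditions on a real-valued bifunction $F$ on a convex set, each required for all points $x,y,z$ of the set:

- (H1) $F(x,x)=0$;
- (H2) $F(x,y)+F(y,x)\le0$ (monotonicity);
- (H2′) $F(x,y)\ge0$ implies $F(y,x)\le0$ (pseudomonotonicity);
- (H3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;
- (H4) $F(x,\cdot)$ is convex and lower semicontinuous.

By (H1)–(H4) we mean the list with (H2). We call $F$ *admissible* if it satisfies the weaker list (H1), (H2′), (H3), (H4).

**Lemma 2.2** ([5]) *If $F$ satisfies* (H1)–(H4) *on $C$, then* (1.1) *has a unique solution for all $x\in H$ and $\lambda>0$. The mapping $U^F_\lambda$ is firmly nonexpansive, and its fixed point set is $\mathrm{EP}(F)$.*

**Lemma 2.3** ([18]) *If $T:C\to C$ is nonexpansive, then $\mathrm{Fix}(T)$ is closed and convex. If $u_n\in C$, $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$, then $Tu=u$.*

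**Lemma 2.4** ([19]) *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

The next lemma is the usual Minty argument.

**Lemma 2.5** *Let $F$ be admissible on a convex set, and let $F(z,a)<0$. Then $a_t=z+t(a-z)$ satisfies $F(a_t,z)>0$ for all small $t>0$. Consequently, if $F$ is admissible on $C$, then*
$$\mathrm{EP}(F)=\{p\in C:F(q,p)\le0\text{ for all }q\in C\},$$
*and this set is closed and convex.*

*Proof* By (H3), $F(a_t,a)<0$ for small $t$. Also
$$0=F(a_t,a_t)\le tF(a_t,a)+(1-t)F(a_t,z).$$
This proves the first claim, and with it the inclusion $\supset$. The other inclusion follows from (H2′), and the last claim from (H4). □

We now introduce the conditions under which resolvents can be avoided.

**Definition 2.6** Let $F$ be admissible on $C$. A *descending chain* is a sequence $\{\xi_k\}\subset C$ with $\sup_kF(\xi_k,\xi_{k+1})<0$. We consider three alternative conditions.

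- (R1) $F$ is the restriction of an admissible bifunction, also written $F$, on a convex set $\Omega\supset C$ with $C\cap\operatorname{ri}\Omega\ne\emptyset$.
- (R2) $F$ is monotone, and no descending chain converges in norm.
- (R3) Each $F(\cdot,q)$ is weakly sequentially upper semicontinuous, and no bounded descending chain satisfies $\xi_{k+1}-\xi_k\to0$.

**Lemma 2.7** *Let $F$ be admissible on $C$.*

(i) *If $\operatorname{ri}C\neq\emptyset$, in particular if $\dim H<\infty$, then* (R1) *holds.*

(ii) *If $F$ is monotone, and is norm continuous on $C\times C$ or satisfies* (1.3), *then* (R2) *holds.*

(iii) *Condition* (R3) *holds if $F$ is jointly weakly sequentially continuous. It also holds if $F$ satisfies* (1.3) *and each $F(\cdot,q)$ is weakly sequentially upper semicontinuous.*

*Proof* For (i), take $\Omega=C$. Under the joint continuity assumptions in (ii) or (iii), a chain of the excluded kind would have a subsequence along which $F(\xi_k,\xi_{k+1})\to F(z,z)=0$ for some $z\in C$. This is impossible.

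Now assume (1.3). Suppose that a chain has diameter $d<\infty$, that $\xi_{k+1}-\xi_k\to0$, and that $F(\xi_k,\xi_{k+1})\le-s<0$ for all $k$. Fix $N$ with $Ns>2c_0d^2+1$. Repeated use of (1.3) gives $F(\xi_k,\xi_{k+N})\le-Ns+o(1)$ as $k\to\infty$. Hence, for all large $k$,
$$F(\xi_0,\xi_{k+N})\le F(\xi_0,\xi_k)+F(\xi_k,\xi_{k+N})+2c_0d^2\le F(\xi_0,\xi_k)-1.$$
So $F(\xi_0,\cdot)$ is unbounded below on a bounded set, contrary to (H4). This also excludes norm convergent descending chains. □

**Definition 2.8** Let $x\in H$ and $\lambda,\varepsilon>0$, and put $\xi_0=P_Cx$.

*Subgradient sweep, under* (R1). Put $N=\lceil\lambda/\varepsilon\rceil$ and $w_k=\lambda/N$. For $k=0,\dots,N-1$, choose $v_k\in C\cap\operatorname{ri}\Omega$ with $\|v_k-\xi_k\|\le\varepsilon/2$. For instance, move $\xi_k$ slightly towards a given point of $C\cap\operatorname{ri}\Omega$. Choose a subgradient $g_k\in L_\Omega$ at $v_k$ of the function $F(v_k,\cdot)$ on $\Omega$. Put $\nu_k=g_k/\|g_k\|$, or $\nu_k=0$ if $g_k=0$, and set
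$$\xi_{k+1}=P_C(\xi_k-w_k\nu_k).$$

*Proximal sweep, under* (R2) *or* (R3). For $\xi\in C$ and $w>0$, let $Q_w\xi$ be the minimizer in
$$\Delta(\xi,w)=-\min_{q\in C}\Big\{F(\xi,q)+\frac{\|q-\xi\|^2}{2w}\Big\}\ \ge0 .$$
At step $k$, put $r_k=\lambda-\sum_{i<k}w_i$. Let $w_k$ be the first of $r_k,r_k/2,r_k/4,\dots$ for which $\Delta(\xi_k,w_k)\le\varepsilon$, and set $\xi_{k+1}=Q_{w_k}\xi_k$. If $w_k=r_k$, stop and put $N=k+1$.

The *output* of either sweep is
$$u=\tfrac12(\xi_0+\xi_j),$$
where $\xi_j$ is a point among $\xi_0,\dots,\xi_N$ farthest from $\xi_0$.

A *rule* for $F$ is one of these sweeps, under its stated condition, or the choice $u=U^F_\lambda x$ when $F$ is monotone. Once a rule is fixed, we call $u$ a *$(\lambda,\varepsilon)$-step of $F$ from $x$*.

The individual steps are classical. Normalized subgradients, and their analysis through balls inside sublevel sets, are familiar from quasiconvex minimization [20]. The step $Q_w$ is used in [9, 21], and backtracking with an additive tolerance in [12, 22]. The next three lemmas show that the sweeps can stand in for the resolvent under the weak conditions above.

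Put $\ell_k(q)=\langle\nu_k,q-v_k\rangle$ in a subgradient sweep and $\ell_k(q)=F(\xi_k,q)$ in a proximal sweep.

**Lemma 2.9** *Suppose $\mathrm{EP}(F)\ne\emptyset$. Each sweep is well defined and finite, with $\sum_kw_k=\lambda$. Moreover, $\ell_k\le0$ on $\mathrm{EP}(F)$, and*
$$\|\xi_{k+1}-q\|^2\le\|\xi_k-q\|^2+2w_k\big(\ell_k(q)+\varepsilon\big),\quad\forall q\in C.\tag{2.3}$$

*Proof* The sign of $\ell_k$ follows from (H2′), together with $\langle g_k,q-v_k\rangle\le F(v_k,q)$ for a subgradient sweep. For that sweep,
$$\|\xi_{k+1}-q\|^2\le\|\xi_k-q\|^2+2w_k\langle\nu_k,q-\xi_k\rangle+w_k^2.$$
This gives (2.3), since $\|v_k-\xi_k\|\le\varepsilon/2$ and $w_k\le\varepsilon$.

Consider a proximal sweep. Strong convexity of the minimized function gives
$$\|Q_w\xi-q\|^2\le\|\xi-q\|^2+2w\big(F(\xi,q)+\Delta(\xi,w)\big),\quad\forall q\in C.\tag{2.4}$$
Take $q=\xi$. Since $\Delta(\xi,\cdot)$ is nondecreasing, we get $Q_w\xi\to\xi$ as $w\downarrow0$. We also have
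$$0\le\Delta(\xi,w)\le-F(\xi,Q_w\xi),\tag{2.5}$$
so lower semicontinuity gives $\Delta(\xi,w)\to0$. Thus each $w_k$ exists, and (2.4) implies (2.3). Testing the minimum that defines $\Delta(\xi,w)$ at the midpoint of $\xi$ and $Q_{2w}\xi$ gives
$$\Delta(\xi,2w)\le2\Delta(\xi,w).\tag{2.6}$$

Suppose that the sweep never stops. Then $\sum w_k\le\lambda$, and $2w_k$ was rejected at every step. By (2.5) and (2.6), $F(\xi_k,\xi_{k+1})<-\varepsilon/2$, so $\{\xi_k\}$ is a descending chain. It is bounded, by (2.3) with $q\in\mathrm{EP}(F)$. Taking $q=\xi_k$ in (2.3) gives $\|\xi_{k+1}-\xi_k\|^2\le2w_k\varepsilon\to0$. This contradicts (R3).

Under (R2), we show that the chain converges by comparing it with a resolvent orbit. Fix $j$, and put $\zeta_j=\xi_j$ and $\zeta_{k+1}=U^F_{w_k}\zeta_k$ for $k\ge j$. Monotonicity and (1.1) give
$$w_kF(\xi_k,\zeta_{k+1})\le-w_kF(\zeta_{k+1},\xi_k)\le\langle\xi_k-\zeta_{k+1},\zeta_{k+1}-\zeta_k\rangle .$$
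Hence (2.3) with $q=\zeta_{k+1}$ yields $\|\xi_{k+1}-\zeta_{k+1}\|^2\le\|\xi_k-\zeta_k\|^2+2w_k\varepsilon$. Therefore
$$\|\xi_k-\zeta_k\|^2\le2\varepsilon\sum_{i\ge j}w_i,\quad k\ge j.\tag{2.7}$$
Put $h_k=(\zeta_k-\zeta_{k+1})/w_k$. Again by monotonicity and (1.1),
$$0\ge F(\zeta_{k+1},\zeta_{k+2})+F(\zeta_{k+2},\zeta_{k+1})\ge w_{k+1}\langle h_{k+1}-h_k,h_{k+1}\rangle .$$
So $\|h_k\|$ is nonincreasing, and $\sum_{k\ge j}\|\zeta_{k+1}-\zeta_k\|\le\lambda\|h_j\|$. Thus $\{\zeta_k\}$ converges, and (2.7) gives
$$\limsup_{k,l\to\infty}\|\xi_k-\xi_l\|\le2\Big(2\varepsilon\sum_{i\ge j}w_i\Big)^{1/2}.$$
Letting $j\to\infty$ shows that $\{\xi_k\}$ is a Cauchy sequence, contrary to (R2). □

In the next lemma, Baire's theorem takes the place of weak continuity and of bounds on subgradients.

**Lemma 2.10** *Assume* (R1). *Let $v_j\in C\cap\operatorname{ri}\Omega$ and $v_j\rightharpoonup z\notin\mathrm{EP}(F)$. Let $\nu_j$ be normalized subgradients at $v_j$, as in Definition 2.8. Then there are $q\in C$ and $s>0$ such that $\langle\nu_j,q-v_j\rangle\le-s$ for all large $j$.*

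*Proof* If $\nu_j=0$, then $v_j\in\mathrm{EP}(F)$. This set is weakly closed, so $\|\nu_j\|=1$ for all large $j$.

Let $X$ be the closed affine hull of $\Omega$. All balls below are taken in $X$. The sets
$$K_m=\{y\in X:\langle\nu_j,y-v_j\rangle\le0\text{ for all }j\ge m\}$$
are closed and convex, and they increase with $m$.

Since $z\in C\setminus\mathrm{EP}(F)$, there is $b\in C$ with $F(z,b)<0$. By convexity of $F(z,\cdot)$, we may move $b$ slightly towards a point of $C\cap\operatorname{ri}\Omega$ and assume $b\in C\cap\operatorname{ri}\Omega$. Then $F(z,\cdot)<0$ on an open ball $V\subset\Omega$ centered at $b$.

Let $a\in V$ and $a_t=z+t(a-z)$. For every sufficiently small $t>0$, Lemma 2.5 gives $F(a_t,z)>0$. By weak lower semicontinuity on $C$, we have $F(a_t,v_j)>0$ for all large $j$. Then $F(v_j,a_t)\le0$ by (H2′), and the subgradient inequality shows that $a_t\in K_m$ for some $m$.

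Thus $V$ is covered by the countably many closed sets $\{a\in X:a_{1/l}\in K_m\}$, where $l\ge2$ and $m$ are integers. By Baire's theorem, there are $a\in V$, $t\in(0,1)$ and $m$ such that $K_m$ contains a ball centered at $a_t$. The reflected point $a'=2b-a$ also lies in $V$. After increasing $m$, we therefore have $a'_{t'}\in K_m$ for some $t'\in(0,1)$. By convexity, $K_m$ contains a closed ball of some radius $s>0$ centered at
$$q=\frac{t'a_t+t\,a'_{t'}}{t+t'}=z+\frac{2tt'}{t+t'}(b-z)\in C.$$
Since $\nu_j\in L_\Omega$, we have $q+s\nu_j\in K_m$. Hence $\langle\nu_j,q-v_j\rangle\le-s$ for all large $j$. □

**Lemma 2.11** *Fix a rule for $F$, and suppose $\mathrm{EP}(F)\neq\emptyset$.*

(i) *If $u$ is a $(\lambda,\varepsilon)$-step from $x$, then $u\in C$ and*
$$\|u-p\|^2\le\|x-p\|^2-\tfrac12\|x-u\|^2+\lambda\varepsilon,\quad\forall p\in\mathrm{EP}(F).$$

(ii) *Let $u_n$ be a $(\lambda_n,\varepsilon_n)$-step from $x_n$. If $x_n\rightharpoonup z$, $\varepsilon_n\to0$, $\|x_n-u_n\|\to0$ and $\|x_n-u_n\|/\lambda_n\to0$, then $z\in\mathrm{EP}(F)$.*

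*Proof* For the resolvent, (i) follows from firm nonexpansiveness. For (ii), note that
$$F(q,u_n)\le\langle q-u_n,u_n-x_n\rangle/\lambda_n\to0,\quad\forall q\in C.$$
So $F(q,z)\le0$ for all $q\in C$, and Lemma 2.5 applies.

For a sweep, Lemma 2.9 gives $\|\xi_k-p\|^2\le\|\xi_0-p\|^2+2\lambda\varepsilon$ for all $k$. By (2.2) and (2.1),
$$\|u-p\|^2\le\|\xi_0-p\|^2-\|u-\xi_0\|^2+\lambda\varepsilon\le\|x-p\|^2-\|x-\xi_0\|^2-\|u-\xi_0\|^2+\lambda\varepsilon .$$
This implies (i).

By (2.1) with $q=u$, both $\|x-\xi_0\|$ and $\|u-\xi_0\|$ are at most $\|x-u\|$. The choice of the farthest point then gives
$$\|\xi_k-\xi_0\|\le2\|x-u\|,\qquad\|\xi_k-x\|\le3\|x-u\|,\qquad 0\le k\le N.\tag{2.8}$$

For (ii), list the points $\xi_k$ of the successive sweeps in a single sequence. By (2.8), this sequence converges weakly to $z$, so $z\in C$. For subgradient sweeps, the points $v_k$ also converge weakly to $z$.

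Suppose $z\notin\mathrm{EP}(F)$. We claim that there are $q\in C$ and $s>0$ such that $\ell_k(q)\le-s$ at every step of the $n$th sweep, for all large $n$.

- Under (R1), this is Lemma 2.10.
- Under (R2), choose $q$ with $F(q,z)>0$ by Lemma 2.5. Then use $F(\xi_k,q)\le-F(q,\xi_k)$ and weak lower semicontinuity.
- Under (R3), choose $q$ with $F(z,q)<0$ and use weak upper semicontinuity.

Summing (2.3) over the $n$th sweep now gives
$$s-\varepsilon_n\le\frac{\|\xi_0-q\|^2-\|\xi_N-q\|^2}{2\lambda_n}.$$
By (2.8) and the boundedness of $\{x_n\}$, the right side is $O(\|x_n-u_n\|/\lambda_n)$. It therefore tends to zero, a contradiction. □

## 3 Main results

We now state the algorithm, prove its convergence, and show that (R1)–(R3) cannot simply be omitted.

Let $H_1,H_2,C,D,A,T,S$ be as in Section 1. Let $F$ and $G$ be admissible on $C$ and $D$. Let $B$ be strongly positive on $H_1$ with coefficient $\gamma$, and let $f:H_1\to H_1$ be a $\rho$-contraction. A contraction given only on $C$ is extended as $f\circ P_C$. Let $\sigma>0$ and $\delta>0$, with $\delta\|A\|^2<1$.

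**Algorithm 3.1** Fix a rule for $F$ and a rule for $G$. Let $\alpha_n,\beta_n\in(0,1)$ and $\lambda_n,\gamma_n,\varepsilon_n>0$. Starting from any $x_0\in H_1$, compute
$$\begin{aligned}
z_n&=\text{a }(\gamma_n,\varepsilon_n)\text{-step of }G\text{ from }Ax_n,\\
y_n&=x_n+\delta A^*(Sz_n-Ax_n),\\
u_n&=\text{a }(\lambda_n,\varepsilon_n)\text{-step of }F\text{ from }y_n,\\
x_{n+1}&=\alpha_n\sigma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nB\big)Tu_n .
\end{aligned}\tag{3.1}$$

**Theorem 3.2** *Let each of $F$ and $G$ be treated by subgradient sweeps under* (R1), *by proximal sweeps under* (R2) *or* (R3), *or by resolvents under* (H2). *Assume that $\Gamma\ne\emptyset$ and that*

- (C1) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;
- (C2) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (C3) $\alpha_n/\lambda_n^2\to0$ *and* $\alpha_n/\gamma_n^2\to0$;
- (C4) $(\lambda_n+\gamma_n)\varepsilon_n/\alpha_n\to0$;
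- (C5) $\sigma\rho<\gamma$.

*Then every sweep is finite, and $\{x_n\}$ converges strongly to the unique $p\in\Gamma$ such that*
$$\langle(\sigma f-B)p,y-p\rangle\le0,\quad\forall y\in\Gamma.\tag{3.2}$$

*Proof* The sweeps are finite by Lemma 2.9. The set $\Gamma$ is closed and convex by Lemmas 2.3 and 2.5. The operator $M=B-\sigma f$ is Lipschitz with constant $L=\|B\|+\sigma\rho$, and strongly monotone with constant $\eta=\gamma-\sigma\rho>0$. So $P_\Gamma(I-tM)$ is a contraction for small $t>0$, and (3.2) has a unique solution $p$. Note also that
$$\varepsilon_n=\frac{\lambda_n\varepsilon_n}{\alpha_n}\cdot\frac{\sqrt{\alpha_n}}{\lambda_n}\cdot\sqrt{\alpha_n}\to0 .$$

Set $a_n=\|x_n-p\|^2$ and $e_n=(\lambda_n+\delta\gamma_n)\varepsilon_n=o(\alpha_n)$. Define $d_n\ge0$ by
$$d_n^2=\|z_n-Ax_n\|^2+\|Sz_n-Ax_n\|^2+\|u_n-y_n\|^2+\|Tu_n-x_n\|^2 .$$

First, we estimate the point $m_n=\beta_nx_n+(1-\beta_n)Tu_n$. Since $\|Sz_n-Ap\|\le\|z_n-Ap\|$, Lemma 2.11(i) gives
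$$\begin{aligned}
2\langle Ax_n-Ap,Sz_n-Ax_n\rangle&=\|Sz_n-Ap\|^2-\|Ax_n-Ap\|^2-\|Sz_n-Ax_n\|^2\\
&\le-\tfrac12\|z_n-Ax_n\|^2-\|Sz_n-Ax_n\|^2+\gamma_n\varepsilon_n .
\end{aligned}$$
Hence
$$\|y_n-p\|^2\le a_n-\tfrac\delta2\|z_n-Ax_n\|^2-\delta(1-\delta\|A\|^2)\|Sz_n-Ax_n\|^2+\delta\gamma_n\varepsilon_n .$$
The same lemma gives
$$\|Tu_n-p\|^2\le\|u_n-p\|^2\le\|y_n-p\|^2-\tfrac12\|u_n-y_n\|^2+\lambda_n\varepsilon_n .$$
By (2.2) and (C2), there is $\kappa>0$ such that, for all large $n$,
$$\|m_n-p\|^2\le a_n-\kappa d_n^2+e_n.\tag{3.3}$$

Next, write $x_{n+1}=m_n-\alpha_nh_n$ with $h_n=BTu_n-\sigma f(x_n)$. Both $\|Tu_n-m_n\|$ and $\|x_n-m_n\|$ are at most $d_n$, so $\|h_n-Mm_n\|\le Ld_n$. Strong monotonicity and Young's inequality give
$$\langle h_n,m_n-p\rangle\ge\tfrac34\eta\|m_n-p\|^2+\langle Mp,m_n-p\rangle-\frac{L^2}{\eta}d_n^2 .$$
Also $\|h_n\|^2\le3\big(\|Mp\|^2+L^2\|m_n-p\|^2+L^2d_n^2\big)$. Expanding $\|m_n-p-\alpha_nh_n\|^2$ and using $\alpha_n\to0$, we obtain, for all large $n$,
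$$a_{n+1}\le(1-\eta\alpha_n)\|m_n-p\|^2-2\alpha_n\langle Mp,m_n-p\rangle+\frac\kappa4d_n^2+3\alpha_n^2\|Mp\|^2 .$$
We may assume $\eta\alpha_n\le1/2$. Then (3.3) yields
$$a_{n+1}\le(1-\eta\alpha_n)a_n+\alpha_nb_n,\qquad b_n=-2\langle Mp,m_n-p\rangle-\frac{\kappa d_n^2}{4\alpha_n}+\theta_n,\tag{3.4}$$
where $\theta_n=e_n/\alpha_n+3\alpha_n\|Mp\|^2\to0$.

By (3.3) and Young's inequality, $b_n\le\frac\eta2a_n+K$ for some constant $K$. Thus $a_{n+1}\le\max\{a_n,2K/\eta\}$ for all large $n$. So $\{x_n\}$ and $\{m_n\}$ are bounded.

Finally, we show that $\limsup b_n\le0$ by a standard subsequence argument (compare [23] and [8, Lemma 2.2]). Suppose that $b_n\ge b>0$ along a subsequence. Along it, $d_n^2=O(\alpha_n)$ by the definition of $b_n$. By (C1) and (C3),
$$d_n\to0,\qquad d_n/\lambda_n\to0,\qquad d_n/\gamma_n\to0 .$$
Pass to a further subsequence with $x_n\rightharpoonup\bar x$. Then $y_n$, $u_n$ and $m_n$ converge weakly to $\bar x$, while $Ax_n$ and $z_n$ converge weakly to $A\bar x$.

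Lemma 2.11(ii) gives $\bar x\in\mathrm{EP}(F)$ and $A\bar x\in\mathrm{EP}(G)$. Since $u_n-Tu_n\to0$ and $z_n-Sz_n\to0$, Lemma 2.3 gives $\bar x\in\mathrm{Fix}(T)$ and $A\bar x\in\mathrm{Fix}(S)$. So $\bar x\in\Gamma$, and (3.2) implies
$$b\le-2\langle Mp,\bar x-p\rangle\le0,$$
a contradiction. Lemma 2.4 applied to (3.4) now gives $x_n\to p$. □

If both rules are resolvents, then (3.1) is (1.2), and $\varepsilon_n$ plays no role. Thus Theorem 3.2 contains [7, Theorem 3.2], with the conditions on $\lambda_n$ and $\gamma_n$ relaxed to the scale found in [8]. With two subgradient sweeps, the method is fully explicit.

**Algorithm 3.3** Choose any positive integers $N_n\to\infty$, and put
$$\varepsilon_n=\sqrt{\alpha_n}\,N_n^{-3/4},\qquad\lambda_n=\gamma_n=N_n\varepsilon_n .$$
Run (3.1) with subgradient sweeps for both bifunctions. Each sweep consists of $N_n$ projected steps with step size $\varepsilon_n$.

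**Corollary 3.4** *Let $F$ and $G$ satisfy* (H1), (H2′), (H3) *and* (H4). *Suppose that $\operatorname{ri}C$ and $\operatorname{ri}D$ are nonempty, or more generally that both bifunctions satisfy* (R1). *If $\Gamma\neq\emptyset$ and* (C1), (C2), (C5) *hold, then the sequence generated by Algorithm 3.3 converges strongly to the solution of* (3.2).

*Proof* We have $\alpha_n/\lambda_n^2=\lambda_n\varepsilon_n/\alpha_n=N_n^{-1/2}\to0$, so (C3) and (C4) hold. □

For example, on $\mathbb R^2$ let $Jx=(-x_2,x_1)$ and
$$F(x,y)=\max_{g\in\partial|\cdot|(x_1)}g\,(y_1-x_1)+\langle Jx,y-x\rangle .$$
This bifunction satisfies (H1)–(H4), so Corollary 3.4 applies to it. It is discontinuous. It violates (1.3) at $x=0$, $y=(t,0)$, $z=(-t,0)$ for small $t>0$. It is not paramonotone either: $0\in\mathrm{EP}(F)$, and $y=(0,2)$ satisfies $F(0,y)=F(y,0)=0$, but $F(y,(1,2))=-1$.

An operator $\Phi$ is *hemicontinuous* if it is weakly continuous along segments. It is *pseudomonotone* if $\langle\Phi x,y-x\rangle$ satisfies (H2′).

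**Corollary 3.5** *Let $\Phi:H_1\to H_1$ and $\Psi:H_2\to H_2$ be pseudomonotone and hemicontinuous. On arbitrary nonempty closed convex sets $C$ and $D$, let $F(x,y)=\langle\Phi x,y-x\rangle$ and $G(x,y)=\langle\Psi x,y-x\rangle$. Run Algorithm 3.3 with $v_k=\xi_k$, taking $g_k=\Phi\xi_k$ for $F$ and $g_k=\Psi\xi_k$ for $G$. If $\Gamma\ne\emptyset$ and* (C1), (C2), (C5) *hold, then $\{x_n\}$ converges strongly to the solution of* (3.2).

*Proof* Condition (R1) holds with $\Omega$ equal to the whole space. □

It remains to ask whether (H1)–(H4) alone would suffice for some other method without resolvents. A *section method* on $C$ is a deterministic procedure that produces queries $v_n\in C$ and outputs $x_n\in H$, for $n\ge0$. Both may depend in any way on $C$ and on the entire functions $F(v_j,\cdot):C\to\mathbb R$ with $j<n$, but on no other information about $F$. Such a method may use values and subgradients of these functions, and may solve any minimization problem built from them. The next proof uses a transfinite form of Wald's game of naming the larger number [24].

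**Theorem 3.6** *Every infinite-dimensional real Hilbert space $H$ contains a compact convex set $C$ with the following property. For each section method on $C$, there is a bifunction $F$ satisfying* (H1)–(H4), *with $|F|\le1$ and $\mathrm{EP}(F)=\{p\}$ for some $p$, such that the outputs do not converge to $p$, even weakly.*

*Proof* Let $\{e_j\}_{j\ge1}$ be orthonormal. Let $\mathcal P$ be the compact space of Borel probability measures on $[0,1]$, with the topology of weak convergence. The map
$$\mu\mapsto\sum_{j\ge1}2^{-j}\Big(\int t^j\,d\mu(t)\Big)e_j$$
is affine and continuous into the norm topology. It is injective by the Weierstrass theorem. Hence it is a homeomorphism onto a compact convex set $C$, and we identify $C$ with $\mathcal P$.

First, we construct a family of bifunctions. Take nonempty compact sets $[0,1]=K_0\supset K_1\supset\cdots$ and a point $a\in K_\omega:=\bigcap_nK_n$. Define an ordinal rank by
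$$r(t)=\begin{cases}n,&t\in K_n\setminus K_{n+1},\\ \omega,&t\in K_\omega\setminus\{a\},\\ \omega+1,&t=a.\end{cases}$$
Let $k(s,t)$ be $1$, $0$ or $-1$ according as $r(s)$ is greater than, equal to or less than $r(t)$. This is a Borel function. Put
$$F_a(\mu,\mu')=\iint k(s,t)\,d\mu(s)\,d\mu'(t).$$
The bifunction $F_a$ is bounded by $1$ in absolute value, antisymmetric, and affine in each variable. So (H1)–(H3) hold.

For every $s$, each of the sets $\{t:r(t)>r(s)\}$ and $\{t:r(t)\ge r(s)\}$ is one of $K_n$, $K_\omega$, $\{a\}$ or $\emptyset$, and is therefore closed. Hence $k(s,\cdot)$ is lower semicontinuous. By Fatou's lemma, so is the bounded function $t\mapsto\int k(s,t)\,d\mu(s)$. The portmanteau theorem now gives (H4).

Let $\delta_a$ be the point mass at $a$. We have $F_a(\delta_a,\cdot)\ge0$ and $F_a(\mu,\delta_a)=-\mu([0,1]\setminus\{a\})$. Therefore $\mathrm{EP}(F_a)=\{\delta_a\}$.

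Next, given a section method, we choose the sets $K_n$ inductively. We arrange that $K_n\cap[0,\frac13]$ and $K_n\cap[\frac23,1]$ each contain a homeomorphic copy of the Cantor set.

Suppose that $K_n$ has been chosen and that the method makes the query $\mu_n$. The Cantor set is homeomorphic to its square, so it contains uncountably many pairwise disjoint copies of itself. All but countably many of these are $\mu_n$-null. Choose one null copy in each of the two parts of $K_n$, and let $K_{n+1}$ be their union.

Then $r(s)\le n$ for $\mu_n$-almost every $s$. For such $s$, the function $k(s,\cdot)$ equals $-1$ on $K_{n+1}$, and is determined by $K_0,\dots,K_{n+1}$ elsewhere. Thus $F_a(\mu_n,\cdot)$ depends neither on the later sets nor on $a$. We give this function to the method and continue.

Finally, by compactness, $K_\omega$ contains points $a\in[0,\frac13]$ and $a'\in[\frac23,1]$. The method receives the same answers for $F_a$ and $F_{a'}$, so it produces the same outputs. These cannot converge weakly to both $\delta_a$ and $\delta_{a'}$. □

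These examples are instances of Problem 3 with $H_1=H_2=D=H$, $G=0$, and $A,S,T$ the identity mappings. For a single equilibrium problem, we obtain an exact description of the spaces in which the original hypotheses suffice.

**Corollary 3.7** *For a real Hilbert space $H$, the following are equivalent.*

(i) *$H$ is finite-dimensional.*

(ii) *On every nonempty closed convex set $C\subset H$, there is a section method whose outputs converge to a point of $\mathrm{EP}(F)$ whenever $F$ satisfies* (H1)–(H4) *and $\mathrm{EP}(F)\neq\emptyset$.*

*Proof* Theorem 3.6 shows that (ii) implies (i). Conversely, if (i) holds, then $\operatorname{ri}C\neq\emptyset$. Apply Corollary 3.4 to the special case just described, with $B=I$, $f=0$, $\sigma=1$, $\delta=1/2$ and $\Omega=C$. Choose the points $v_k$ by a fixed prescription and take subgradients of least norm. If the current iterate is reported at each query, Algorithm 3.3 is a section method with the required property. □
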